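# Deterministic Bandits with Switching Cost: Hard at Every Fixed Rational Discount Factor, Easy with Two Machines

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the deterministic multi-armed bandit problem with a constant switching cost and finite, nonnegative reward sequences. For every fixed rational discount factor in (0,1) and every fixed positive rational cost, deciding whether it is optimal to start with the machine of largest switching index is $\mathrm P^{\mathrm{NP}}$-complete. This holds when rewards are written in binary and each machine pays at most twice, within its first three operations. Consequently, unless NP = coNP, the sufficient conditions of Asawa and Teneketzis have no efficiently verifiable extension that always identifies an optimal decision.**

**Three further results locate the difficulty. For reward sequences $(a,b,0,0,\dots)$, the problem reduces to a minimum cut if every $a$ exceeds the switching cost and no $b$ does. Without the restriction on $b$, it is strongly NP-hard when the discount factor is part of the input. For two machines of total length $n$, it can be solved in $O(n\log n)$ arithmetic operations.**

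## I. Introduction

In the multi-armed bandit problem, one server is shared among several machines, and a machine changes state only while it is served. If moving the server is free, the Gittins index rule maximizes the discounted reward [2]. If each move costs $C>0$, no index rule is optimal in general [3].

Asawa and Teneketzis [1] asked what indexes can still accomplish. They introduced a switching index and showed, for two deterministic machines, that the allocation need only be reconsidered when an index is achieved. The stretch between two such instants is called a branch. They then gave sufficient conditions for the optimality of a decision, obtained by looking one or two branches ahead. They proposed applying these to many machines through pairwise comparisons, and strengthening them by looking further ahead. They also solved the case in which the first branch of each machine contains all its rewards, which covers the queueing model of [4]. The determination of optimal decisions was left open, even for two deterministic machines.

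Later work has produced faster index computations [5] and approximation algorithms for related models [6]. The published lower bounds that we know of do not settle how far the approach of [1] can go. Restless bandits are PSPACE-hard [7], but they form a much larger class. The closest result is due to Agrawal, Sethuraman, and Zhang [8], who proved that it is NP-hard to order three-point random variables for optimal stopping. Their reduction stores the input in the probabilities. In a bandit these correspond to powers of the discount factor, so they can store nothing when that factor is fixed and the machines are short.

On the algorithmic side, dynamic programming over the positions of the machines takes quadratic time for two machines. Programs of this kind are also used for scheduling job families with setups [9], [10].

The contributions of this paper are the following. All concern deterministic machines with finite, nonnegative reward sequences.

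i) For any fixed rational $\beta\in(0,1)$ and $C>0$, such as the values $\beta=0.5$, $C=3$ of the examples in [1, Section II], deciding whether the first move of the index rule is optimal is $\mathrm P^{\mathrm{NP}}$-complete. Rewards are written in binary, and each machine pays at most twice, in its first three operations. Hence no efficiently verifiable system of sufficient conditions is complete unless NP = coNP.

ii) In those instances every first payment exceeds $C$ and no second payment does. Under that condition the number three is best possible unless P = NP, because machines of length two can be scheduled in polynomial time.

iii) If second payments may exceed $C$ and $\beta$ is part of the input, machines of length two give a strongly NP-hard problem.

iv) The two-machine problem can be solved in $O(n\log n)$ arithmetic operations.

Section II formulates the problem. Section III proves i), Section IV proves ii) and iii), and Section V proves iv). Section VI lists what remains open. No proof depends on a theorem of [1].

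## II. The Deterministic Bandit Problem with Switching Cost

### A. Problem Formulation

Machine $X^i$, $i=1,\dots,N$, pays a rational amount $X^i(l)\ge0$ on its $(l+1)$th operation. Its sequence is listed up to the last positive term. The number of listed terms is its *length*, and after that many operations it is *exhausted*. Let $n$ be the sum of the lengths.

A policy operates one machine $m(t)$ at each time $t$ and receives that machine's next reward $R(t)$. Its value is

$$V=\sum_{t\ge0}\beta^t\big[R(t)-C\,I(m(t)\ne m(t-1))\big].\tag{2.1}$$

We call $m(t-1)$ the *incumbent*. Unless an initial incumbent is named, $C$ is paid at $t=0$. Waiving that payment for all machines only adds a constant. A *run* is a maximal interval spent on one machine. The initial switching index of $X^i$, as defined in [1], is

$$\max_{\tau\ge1}\ \frac{\sum_{l<\tau}\beta^lX^i(l)-C}{\sum_{l<\tau}\beta^l}.$$

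The state consists of the incumbent and the positions of the machines, capped at their lengths. This is a finite discounted dynamic program. A decision is *optimal* if it attains the maximum in the optimality equation.

### B. Analysis

*Lemma 2.1:* An optimal decision never switches to an exhausted machine. Any sequence of optimal decisions operates an exhausted incumbent within $n+1$ steps. The optimal value is then zero, and it is optimal to stay forever.

*Proof:* Fix the positions. Let $Q_k$ be the best value obtainable by operating machine $k$ now, with the current switching cost waived. The optimal value with incumbent $i$ is $U_i=\max(Q_i,\max_kQ_k-C)$, which is nonnegative.

If $k$ is exhausted, then $Q_k=\beta U_k$. Hence $U_k=\max(0,\max_lQ_l-C)\le U_i$, and switching to $k$ yields $\beta U_k-C<U_i$.

At most $n$ steps can be spent on machines that are not exhausted. Operating an exhausted incumbent leaves the state unchanged, so if this is optimal the value satisfies $U=\beta U$. □

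A *block* has an integer length $\ell\ge1$ and a value $v>0$, discounted to its starting time. Its *rate* is $v(1-\beta)/(1-\beta^\ell)$. The next lemma is the deterministic case of a familiar bandit formula (cf. [11]).

*Lemma 2.2:* Let finitely many blocks be executed consecutively. The total discounted value is largest exactly when their rates are nonincreasing. It then equals

$$\frac1{1-\beta}\int_0^\infty\big(1-\beta^{L(\lambda)}\big)\,d\lambda,\tag{2.2}$$

where $L(\lambda)$ is the total length of the blocks with rate above $\lambda$.

*Proof:* Let $\rho(t)$ be the rate of the block in progress at time $t$. The value is

$$\sum_t\beta^t\rho(t)=\int_0^\infty\sum_{t:\rho(t)>\lambda}\beta^t\,d\lambda.$$

The inner sum has $L(\lambda)$ terms, and it is largest exactly when they are the earliest ones. □

A *one-payment machine* has sequence $(a,0,\dots)$. A *two-payment machine* of length $r=2$ or $r=3$ has sequence $(a,b,0,\dots)$ or $(a,0,b,0,\dots)$, respectively. An instance made of such machines is a *no-return instance* if every $a>C$ and every $b\le C$.

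In such an instance each machine has a *short block*, of length 1 and value $a-C$. A two-payment machine also has a *long block*, of length $r$ and value $a-C+\beta^{r-1}b$. A *selection* picks one block of each machine.

*Lemma 2.3:* The optimal value of a no-return instance is the maximum of (2.2) over selections. It is optimal to start with $X^i$ if and only if the block of $X^i$ has the largest rate in some maximizing selection.

*Proof:* Take any policy. A run other than the first on its machine has net value at most zero, so delete it. Cut each remaining run to the long block if it collects two payments, and to the short block otherwise. Close the gaps, and append short blocks for the unvisited machines. The blocks have positive values and only move earlier. We obtain an ordered selection that starts with the same machine and is worth at least as much.

Conversely, executing an ordered selection and then staying on its last machine is a policy worth at least as much as the selection. Now apply Lemma 2.2. □

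## III. A Lower Bound at Every Fixed Rational Discount Factor

### A. Problem Formulation

Fix rational numbers $\beta\in(0,1)$ and $C>0$. The problem FIRST MOVE is the following. We are given a no-return instance, with rewards in binary, in which $X^1$ has a strictly larger switching index than every other machine. Is it optimal to start with $X^1$?

Recall that $\mathrm P^{\mathrm{NP}}$ is the class of problems solvable in polynomial time with an NP oracle. It contains NP and coNP. We use a theorem of Krentel [12]: given a Boolean formula in $x_1,\dots,x_k$, it is $\mathrm P^{\mathrm{NP}}$-complete to decide whether the formula has a lexicographically largest satisfying assignment with $x_k=1$.

### B. Analysis

We pass from formulas to graphs, from graphs to a system of counters, and from counters to machines.

*Lemma 3.1:* Let $G$ be a graph on vertices $1,\dots,h$, with positive integer weights $w_v$ in binary. It is $\mathrm P^{\mathrm{NP}}$-hard to decide whether vertex 1 lies in some independent set of maximum weight.

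*Proof:* Adding the all-zero assignment to the satisfying assignments does not change the answer to Krentel's problem. So assume that the formula is satisfiable, and put it in conjunctive normal form using auxiliary variables.

Create two adjacent vertices for the two literals of each variable. For each clause create a clique with one vertex per literal, and join each of these to the vertex of the opposite literal in its variable's pair. Give every vertex weight $2^k$. For $i\le k$, add $2^{k-i}$ to the vertex $x_i$ of the $i$th pair.

The additions total less than $2^k$. A heaviest independent set therefore meets every pair and every clause clique, and so describes a satisfying assignment. The additions make this assignment lexicographically largest. Number the vertex $x_k$ as 1. □

**Cells and sites.** A *cell* is a pair of nonnegative integers. Each cell $c$ holds an integer counter, and $e(c)$ denotes its unit vector. The *site* $(k,l)$ consists of three cells:

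$$\text{head }c_1=(k+1,l),\qquad\text{side }c_2=(k,l+1),\qquad\text{lock }c_3=(k+1,l+1).$$

Its *pattern* is $e(c_1)-e(c_2)-e(c_3)$.

Two distinct sites share a cell exactly when they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,-1)$, and then they share just one. In the first case the shared cell has a minus sign in both patterns. In the other cases its two signs are opposite.

Vertex $v$ receives the site $(2v,0)$. An edge $uv$ with $u<v$ receives a *wire*, made of the sites

$$(2u,1),\ (2u,2),\ (2u+1,2),\ \dots,\ (2v-1,2),\ (2v,1).$$

Among the vertex sites and the sites of one wire, the pairs that share a cell form a single path from $(2u,0)$ to $(2v,0)$. Thus no cell lies in three of these sites, and each of them has a cell that lies in no other.

**The program.** First open the vertex sites in the order $1,\dots,h$. Next, for each edge in turn, open the sites of its wire one at a time and then close them one at a time. Finally, close the vertex sites. Let $J$ be the number of steps.

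Step $j$ has two bits $f_j,g_j\in\{0,1\}$. Starting from $z_0=0$, it updates the counters by

$$z_j=z_{j-1}\pm\Big[f_j\big(e(c_1)-3e(c_3)\big)-g_j\big(e(c_2)-2e(c_3)\big)\Big].\tag{3.1}$$

Here $c_1,c_2,c_3$ are the cells of the step's site. The sign is plus for an opening and minus for a closing.

The *allowed set* $I_j(c)$ depends on the sites that contain $c$ and are open after step $j$:

| Open sites containing $c$ | $I_j(c)$ |
|---|---|
| none | $\{0\}$ |
| one, in which $c$ has sign $\sigma=\pm1$ | $\{0,\sigma\}$ |
| two, with opposite signs | $\{0\}$ |
| the sites $(2u,2)$ and $(2u+1,2)$ of the current wire $uv$ | $\{-1,0\}$ |
| any other two with minus signs | $\{-1\}$ |

A choice of bits is *legal* if $z_j(c)\in I_j(c)$ for all $j$ and $c$.

*Lemma 3.2:* The sets $\{v\le h:f_v=1\}$ that arise from legal choices are exactly the independent sets of $G$.

*Proof:* Take a legal choice and any step $j$. Compare the lock of its site just before and just after the step. At the moment when the site is open, the lock holds $-1$ or $0$. At the other moment it holds $-1$, $0$, or $1$. By (3.1),

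$$-2\le 2g_j-3f_j\le1,$$

so $f_j=g_j$. Each step therefore adds or subtracts $f_j$ times the pattern of its site.

Call the bit used to open a site its *value*. By induction, $z_j$ is the sum of the patterns of the open sites, each multiplied by its value. This is clear at an opening. At a closing, the site has a cell in no other open site. That cell must return to zero, so the closing bit equals the value.

Let $y_v=f_v$, and consider the moment when the wire $uv$ is fully open. The cells with opposite signs force $(2u,2)$ to have value $y_u$ and $(2v-1,2)$ to have value $y_v$. From $(2u+1,2)$ to $(2v-1,2)$ the values alternate over an even number of links, so $(2u+1,2)$ also has value $y_v$. The fourth row of the table now gives $y_u+y_v\le1$.

Conversely, let $y$ be the indicator of an independent set. Give the first two sites of each wire $uv$ the value $y_u$. Give $(2u+1,2),\dots,(2v-1,2)$ the values $y_v,1-y_v,\dots,y_v$, and give $(2v,1)$ the value $y_v$. Use each value for both bits at both the opening and the closing. Every row of the table is then respected at every step. □

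**Points.** Only cells of the sites used above are considered. Give the cell $c=(k,l)$ the mass $M(c)=2^{-k}3^{-l}$. The reciprocals of the masses are distinct integers, none larger than $H=27\cdot2^{2h+1}$. Hence $M(c')<M(c)$ implies $M(c')\le(1-1/H)M(c)$.

A *point* is a pair $(c,j)$ with $1\le j\le J$. Set

$$q(c,j)=M(c)\Big(1-\frac{j}{2JH}\Big),$$

and number the points $p=1,\dots,P$ by decreasing $q$. This sorts them first by cell and then by step. Write $I_p=I_j(c)$ for $p=(c,j)$. Put $q_{P+1}=0$ and $\kappa_p=q_p-q_{p+1}>0$.

**Machines.** We first place each block at a point, and choose the rewards afterwards. Step $j$ contributes two machines:

- one of length 3, with its short block at $(c_1,j)$ and its long block at $(c_3,j)$;
- one of length 2, with its short block at $(c_2,j)$ and its long block at $(c_3,j)$.

Add one one-payment machine at point 2, and $N_0$ more at point $P$, where $N_0$ is chosen below.

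Let $X^1$ be the length-3 machine of step 1. The cell of largest mass is $(3,0)$, the head of vertex 1. So the short block of $X^1$ is the only block at point 1.

Selections correspond to choices of bits. At an opening, the length-3 machine is short when $f_j=1$, and the length-2 machine is short when $g_j=0$. At a closing, both rules are reversed. Let $L_p$ be the total length of the selected blocks at points $1,\dots,p$. Let $L_p^0$ be its value when all bits are zero.

*Lemma 3.3:*

i) A selection is legal if and only if $L_p-L_p^0\in I_p$ for every $p$.

ii) The sum $\sum_p\kappa_pL_p$ is the same for all selections.

*Proof:* i) Changing a machine of length $r$ from long to short adds length 1 at one of its points and removes length $r$ at the other. Comparison with (3.1) gives, for $p=(c,j)$,

$$L_p-L_p^0=z_j(c)+\sum_{c'\text{ before }c}z_J(c').\tag{3.2}$$

Since every $I_J(c')$ is $\{0\}$, the claim follows by induction over the cells.

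ii) A block of length $\ell$ at point $p$ contributes $\ell(\kappa_p+\dots+\kappa_P)=\ell q_p$. Since $q(c_1,j)=3q(c_3,j)$ and $q(c_2,j)=2q(c_3,j)$, the two blocks of each machine contribute equally. □

Part ii) is the reason for the choice of masses. Discounting by itself always favors a larger $L_p$. Adding the constant sum turns each discounted term into a convex penalty whose minimum can be placed where we wish.

If $p=(c,h)$ and $c$ is the head of vertex $v$, let $\bar w_p=w_v$. At these points $I_p=\{0,1\}$. At all other points let $\bar w_p=0$. Let $\theta_p=1$ if $I_p$ has two elements, and $\theta_p=(1+\beta)/2$ if it has one. Define

$$\alpha_p=L_p^0+\min I_p,\qquad\gamma=\frac{1-\beta}2\min_p\kappa_p,\qquad\varepsilon=\frac{\gamma}{1+\sum_vw_v},$$

$$\omega_p=\frac{\theta_p\kappa_p+\varepsilon\bar w_p}{(1-\beta)\beta^{\alpha_p}}.\tag{3.3}$$

*Lemma 3.4:* A selection minimizes $\sum_p\omega_p\beta^{L_p}$ if and only if it is legal and its independent set has maximum weight.

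*Proof:* By Lemma 3.3 ii), we may minimize $\sum_p\phi_p(L_p)$ instead, where $\phi_p(L)=\omega_p\beta^L+\kappa_pL$. The increment

$$\phi_p(L+1)-\phi_p(L)=\kappa_p-(\theta_p\kappa_p+\varepsilon\bar w_p)\beta^{L-\alpha_p}$$

increases with $L$. It has the following values near $\alpha_p$.

- At $L=\alpha_p-1$ it is at most $-\kappa_p(\theta_p-\beta)/\beta\le-\gamma$.
- If $|I_p|=1$, then at $L=\alpha_p$ it equals $(1-\beta)\kappa_p/2\ge\gamma$.
- If $|I_p|=2$, then at $L=\alpha_p$ it equals $-\varepsilon\bar w_p$. At $L=\alpha_p+1$ it equals $(1-\beta)\kappa_p-\beta\varepsilon\bar w_p\ge\gamma$.

Measure each $\phi_p$ from its minimum over the integers. By Lemma 3.3 i), an illegal selection has total excess at least $\gamma$. A legal selection with independent set $S$ has total excess $\varepsilon\sum_{v\notin S}w_v<\gamma$. Lemma 3.2 completes the proof. □

These lemmas yield the main result.

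*Theorem 3.1:* For every fixed rational $\beta\in(0,1)$ and $C>0$, FIRST MOVE is $\mathrm P^{\mathrm{NP}}$-complete.

*Proof:* By Lemma 2.1, the optimal value is a maximum over policies that do not switch after time $n$. So is the best value among policies that start with $X^1$. The values of these policies have a common denominator of polynomial bit length. Both maxima can therefore be found by binary search with an NP oracle.

For hardness, take a graph from Lemma 3.1 and apply the construction above. Increasing $N_0$ by one multiplies $\omega_P$ by $1/\beta$ and changes no other $\omega_p$. Choose the least $N_0$ for which

$$\beta\omega_P>\omega_1+\dots+\omega_{P-1}.$$

At $N_0=0$ all the $\omega_p$ are positive rationals of polynomial bit length. As $\beta$ is fixed, $N_0$ is polynomially bounded.

Put $\lambda_p=\zeta(\omega_p+\dots+\omega_P)$, with $\zeta$ chosen so that $\lambda_1=C\beta^2/3$. Then

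$$\lambda_1>\dots>\lambda_P>\lambda_1/(1+\beta).\tag{3.4}$$

A machine whose short block is at $p$ receives the first payment $a=C+\lambda_p$. If it has length $r$ and a long block at $p'$, its second payment is

$$b=\beta^{1-r}\big[(1+\beta+\dots+\beta^{r-1})\lambda_{p'}-\lambda_p\big].$$

By (3.4), $0<b<3\lambda_1/\beta^2=C$. We have built, in polynomial time, a no-return instance in which every block at point $p$ has rate $\lambda_p$. The switching index of a machine is the largest rate of its blocks, so $X^1$ alone has the largest index, $\lambda_1$.

The value (2.2) of a selection is

$$\frac1{1-\beta}\Big(\lambda_1-\zeta\sum_p\omega_p\beta^{L_p}\Big).$$

By Lemma 3.4, the maximizing selections encode exactly the independent sets of maximum weight.

If $X^1$ is short, its block has the largest rate. If it is long, the one-payment machine at point 2 has a larger rate. Finally, $X^1$ is short exactly when $f_1=1$. By Lemma 2.3, it is optimal to start with $X^1$ if and only if vertex 1 lies in an independent set of maximum weight. □

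*Remark:* The construction also strengthens the hardness theorem of [8]. Replace each machine by an independent random variable that equals $a-C$ with probability $1-\beta$. For a two-payment machine, let it take the smaller value $(1-\beta)\beta^{r-1}b/(\beta-\beta^r)$ with probability $\beta-\beta^r$. Otherwise the variable is zero.

Accepting only the top value corresponds to the short block, and accepting both positive values corresponds to the long block. A variable that is never accepted can be moved to the end at no loss. So the best expected reward over orders and stopping rules is $1-\beta$ times the bandit's optimal value. Taking $\beta=1/2$ shows that optimal ordering is NP-hard even when all probabilities are multiples of $1/8$.

### C. Consequences for Look-Ahead Conditions

A *test* is a polynomial-time procedure that receives an instance, a state, a proposed decision, and a certificate of polynomial length. It is *sound* if it accepts only optimal decisions. It is *complete* if, in every state, it accepts some decision with some certificate.

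Comparisons of indexes over any fixed number of branches, as in [1, Section II-C], are tests in this sense. A test may also examine all machines jointly, and no limit is placed on the time needed to find its certificate.

*Corollary 3.1:* Fix rational $\beta\in(0,1)$ and $C>0$. If some test is sound and complete on the states of no-return instances, then NP = coNP.

*Proof:* From any state, guess accepted decisions and their certificates until an exhausted incumbent is operated. Completeness makes this possible. By soundness and Lemma 2.1, it takes at most $n+1$ steps, and the discounted reward collected is the optimal value.

Do this from the initial state, and again from the state reached by operating $X^1$ once. The two values decide FIRST MOVE, which therefore lies in NP. Theorem 3.1 then gives $\mathrm{coNP}\subseteq\mathrm P^{\mathrm{NP}}\subseteq\mathrm{NP}$. □

## IV. Machines of Length Two

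We now consider sequences $(a,b,0,0,\dots)$, the form used in both examples of [1, Section II]. In this section $\beta$ and $C$ are part of the input.

### A. Instances Without Returns

*Theorem 4.1:* A no-return instance whose machines have length at most two can be solved in polynomial time.

*Proof:* Let $\lambda_1>\dots>\lambda_P$ be the distinct block rates, and let $\lambda_{P+1}=0$. Let $\mathcal S_p$ be the set of machines with a short block of rate at least $\lambda_p$. Define $\mathcal T_p$ in the same way for long blocks, and put $\mathcal S_0=\mathcal T_0=\emptyset$.

Given a selection, let $A_p$ count the short machines in $\mathcal S_p$, and let $B_p$ count the long machines in $\mathcal T_p$. By Lemma 2.3 we must minimize

$$\sum_{p=1}^P(\lambda_p-\lambda_{p+1})\,\beta^{A_p}\beta^{2B_p}.\tag{4.1}$$

Every selection satisfies

$$A_p+B_{p'}\le|\mathcal S_p\cup\mathcal T_{p'}|,\qquad 0\le p,p'\le P.\tag{4.2}$$

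Conversely, take nonnegative integers that satisfy (4.2). The sets are nested, so replacing $A$ and $B$ by their running maxima preserves (4.2). Create $A_p-A_{p-1}$ slots open to the machines of $\mathcal S_p$, and $B_p-B_{p-1}$ slots open to those of $\mathcal T_p$. Inequalities (4.2) imply Hall's condition, so the slots can be filled by distinct machines.

Make the machines in slots of the second kind long, and all others short. This selection has counts at least $A$ and $B$. As (4.1) is decreasing, it suffices to minimize (4.1) subject to (4.2).

This is a minimum cut problem, by the threshold encoding of [13]. Introduce nodes for the Boolean variables $\xi_{p,l}=I(A_p\ge l)$ and $\eta_{p,l}=I(B_p<l)$, where $1\le l\le N$. Value 1 means the source side. Variables with $p=0$ or with $l$ out of range are constants, identified with the source or the sink.

Consistency and (4.2) amount to the implications

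$$\xi_{p,l+1}\Rightarrow\xi_{p,l},\qquad\eta_{p,l}\Rightarrow\eta_{p,l+1},\qquad\xi_{p,l}\Rightarrow\eta_{p',\,|\mathcal S_p\cup\mathcal T_{p'}|-l+1}$$

for $0\le l\le N$. Each is an arc of infinite capacity. Moreover,

$$\beta^{A_p}=\beta^N+\sum_{l=1}^N(\beta^{l-1}-\beta^l)(1-\xi_{p,l}),\qquad\beta^{2B_p}=\beta^{2N}+\sum_{l=1}^N(\beta^{2l-2}-\beta^{2l})\,\eta_{p,l}.$$

Thus (4.1) is a constant plus a nonnegative combination of terms $1-\xi$, $\eta$, and $\eta(1-\xi)$. Each such term indicates that one arc is cut. □

### B. Instances with Returns

When second payments exceed $C$, it pays to come back for them, and the problem is hard again. We use counters on a line. Let $G$ have $h$ vertices and $E\ge1$ edges, and put $D=3(2E+h)$. The cells are $0,\dots,4D-1$, and all counters start at zero.

A *step* adds one bit times a prescribed vector $\pm\Delta_k$, where

$$\Delta_k=e(k-1)-2e(k)+e(k+1),\qquad1\le k\le4D-2.$$

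Allowed sets are imposed at certain *checkpoints*. A choice of bits that respects them is *legal*.

For $0\le i<2E+h$, call the cells $3i,3i+1$ *berth* $i$, and call the cell $3i+2$ *pillar* $i$. Vertex $v$ owns pillar $E+v-1$. The $d$th edge has a *messenger*, which starts in berth $E-d$. The program has three phases.

1) *Loading.* There are $(4D)^2$ steps of each sign for each $k$, followed by checkpoint 0. An occupied berth has allowed sets $\{0,1\}$ and $\{-1,0\}$. A vertex pillar has $\{0,1\}$, and every other cell below $D$ has $\{0\}$. If cell $c<D$ has the set $I$ at this checkpoint, then cells $c+D$, $c+2D$, $c+3D$ have the sets $-I$, $-I$, $I$ at every checkpoint except the last.

2) *Travel.* For $d=1,\dots,E$ in turn, messenger $d$ makes $E+h$ hops to the right, always into an empty berth. A hop from berth $i$ consists of the steps $-\Delta_{3i+1},-\Delta_{3i+2},-\Delta_{3i+3}$. It is followed by a checkpoint at which berth $i+1$ is occupied and berth $i$ is not.

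   The messenger of edge $uv$ has two extra checkpoints, which alter only the sets of the five cells $3i,\dots,3i+4$. After the first step of its hop over $u$, these sets are $\{0\},\{0,1\},\{-1,0\},\{0\},\{0\}$. After the second step of its hop over $v$, they are $\{0\},\{0\},\{0,1\},\{-1,0\},\{0\}$.

3) *Clearing.* The loading steps are repeated with new bits. At the last checkpoint every set is $\{0\}$.

*Lemma 4.1:* The vectors held by the vertex pillars at checkpoint 0 under legal choices are exactly the indicators of the independent sets of $G$.

*Proof:* A hop with bits $t_1,t_2,t_3$ changes its five cells by

$$(-t_1,\ \ 2t_1-t_2,\ \ -t_1+2t_2-t_3,\ \ 2t_3-t_2,\ \ -t_3).$$

Legality requires the second and fourth entries to lie in $\{0,1\}$. This forces $t_1=t_2=t_3=y$, say. So the messenger carries $(y,-y)$ unchanged from berth to berth, and a pillar holding $x$ passes through the values $x-y$, $x+y$, $x$. The extra checkpoints then say $x_u\le y$ and $y+x_v\le1$. Hence $x$ is the indicator of an independent set.

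Conversely, given such an $x$, let the messenger of $uv$ carry $y=x_u$. Fill the cells from $D$ onward with three copies of the first $D$ cells, with signs $-,-,+$. The resulting vector $z$ has entries in $\{-1,0,1\}$ and satisfies $\sum_cz(c)=\sum_ccz(c)=0$. Travel is legal and preserves both sums.

Any vector with these properties equals $\sum_kt_k\Delta_k$, where $t_k=\sum_{c<k}(k-c)z(c)$ and $|t_k|\le(4D)^2$. So both loading and clearing are possible. □

*Theorem 4.2:* When $\beta$ and $C$ are part of the input, computing the optimal value for machines of length at most two is NP-hard, even if all data have polynomially bounded numerators and denominators. There is no fully polynomial approximation scheme unless P = NP.

*Proof:* Number the checkpoints $0,\dots,w-1$, and put $\Lambda=4Dw+1$. Associate cell $k$ at checkpoint $j$ with the number $p=kw+j$ and the interval $[\Lambda-p-1,\Lambda-p)$. Let $\tau_p$ be the midpoint of its allowed set. For vertex pillars at checkpoint 0, increase $\tau_p$ by $\delta=1/(2h+2)$.

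*Machines.* A step $\pm\Delta_k$ whose next checkpoint is $j$ becomes the machine

$$(\Lambda-s,\ \Lambda-s-2w,\ 0,\dots),\qquad s=(k-1)w+j.$$

This machine is either *split* into two blocks of length 1 or kept as one block of length 2. Splitting stands for bit 1 if the sign is plus, and for bit 0 if the sign is minus.

In this proof, $L(\lambda)$ denotes the total length of the blocks whose average payment exceeds $\lambda$. Let $L^0$ be this function when all bits are zero. Splitting a machine adds 1 to $L$ on the intervals $s,\dots,s+w-1$ and subtracts 1 on the next $w$ intervals.

Let $Z_p$ be the value of $L-L^0$ on interval $p$. Exactly as in (3.2), the bits are legal if and only if every $Z_p$ lies in its allowed set. Consider

$$\Psi=\tfrac12\sum_p(Z_p-\tau_p)^2,$$

and measure each term from its minimum over the integers. An illegal choice has excess at least $1/2$. A legal choice with independent set $S$ has excess $\delta(h-|S|)<1/2$. By Lemma 4.1, $\min\Psi$ is a known constant minus $\delta\alpha(G)$, where $\alpha(G)$ is the independence number.

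Let $N_2$ be the number of steps, and let $\mu=2N_2+3$. Add one-payment machines so that the average of $L^0$ over interval $p$ becomes $\mu(p+1)-\tau_p$.

To see that this is possible, let $a_p$ be the average that the new machines must contribute. The $a_p$ are positive multiples of $\delta$, and $a_{p+1}\ge a_p+1$. Use the count $\lfloor a_p\rfloor+1$ on the lowest part of interval $p$, of length $a_p-\lfloor a_p\rfloor$, and the count $\lfloor a_p\rfloor$ on the rest. This count is nonincreasing in $\lambda$. It is realized by polynomially many machines whose payments are multiples of $\delta$ in $[1,\Lambda]$.

*An undiscounted cost.* Let $T$ be the number of payments, and put $K=\mu w^2-w$. For a policy that collects all payments in the first $T$ steps and then stays, define

$$\Gamma=\sum_{t<T}tR(t)+K\cdot(\text{number of runs}).$$

Fix the set of split machines and charge $K$ for each block. Sorting the blocks by decreasing average is feasible, because each first payment exceeds the second. It produces at most one run per block.

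If payments are replaced by their block averages, the argument of Lemma 2.2 shows that this order minimizes $\sum_t tR(t)$, with value $\frac12\int L(L-1)$. Restoring the payments subtracts $w$ for each unsplit machine. Also, $\int L$ is the total of all payments. Hence, up to a known constant, $\min\Gamma$ is the minimum over the bits of

$$\tfrac12\int_0^\infty L^2\,d\lambda+(K+w)\cdot(\text{number of split machines}).\tag{4.3}$$

Again up to a known constant, the first term equals

$$\tfrac12\sum_pZ_p^2-\sum_p\tau_pZ_p+\mu\sum_p(p+1)Z_p.$$

Each split changes the last of these terms by $-\mu w^2=-(K+w)$. So (4.3) equals $\Psi$ plus a known constant.

*Discounting.* Set

$$\varepsilon=\frac{\delta}{4T^3(\Lambda+K)},\qquad\beta=1-\varepsilon,\qquad C=\varepsilon K<1.$$

Every payment exceeds $C$. By Lemma 2.1, an optimal policy therefore collects all payments in the first $T$ steps and then stays.

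For $t<T$ we have $|\beta^t-1+\varepsilon t|\le\varepsilon^2T^2$ and $1-\beta^t\le\varepsilon T$. Thus every policy of this kind satisfies

$$\Big|V-\sum_tR(t)+\varepsilon\Gamma\Big|\le\varepsilon^2T^3(\Lambda+K)=\varepsilon\delta/4.$$

The optimal value is therefore within $\varepsilon\delta/4$ of a known constant plus $\varepsilon\delta\,\alpha(G)$. Knowing it to within $\varepsilon\delta/5$ determines $\alpha(G)$. The data, the optimal value, and $1/(\varepsilon\delta)$ are all polynomially bounded, which proves both claims. □

## V. The Two-Armed Problem

### A. Analysis

Let $X$ and $Y$ have lengths $n_X$ and $n_Y$. Put $A_i=\sum_{l<i}\beta^lX(l)$ and $B_j=\sum_{l<j}\beta^lY(l)$.

Form the least concave majorant of the points $\big((1-\beta^i)/(1-\beta),\,A_i\big)$, $0\le i\le n_X$. Call $i$ a *breakpoint* if it is an endpoint or a corner of the majorant. The *level* $\nu_X(i)$ is the slope between the points $i$ and $i+1$, with $\nu_X(i)=0$ for $i\ge n_X$. Levels decrease strictly along the breakpoints, where they equal the Gittins indexes. Make the same definitions for $Y$.

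Suppose that $X$ is the initial incumbent. Describe a policy by the list $j_0=0,i_1,j_1,i_2,\dots$ of the positions at which the machines are left, with the last run infinite. We allow every finite list in which each machine's positions are nondecreasing and at most its length. Switches are charged even around empty runs, which can only understate a value. By Lemma 2.1, the best list attains the optimal value.

A run of $X$ from $i$ to $i'$, with $Y$ at $j$, earns $\beta^j(A_{i'}-A_i)$. Collecting terms, a list is worth

$$c_X(j_0,i_1)+c_Y(i_1,j_1)+c_X(j_1,i_2)+\dots+(\text{final term}),\tag{5.1}$$

where

$$c_X(j,i)=\beta^jA_i-\beta^iB_j-C\beta^{i+j},\qquad c_Y(i,j)=\beta^iB_j-\beta^jA_i-C\beta^{i+j}.$$

The final term is $\beta^jA_{n_X}$ if the list ends with $j$, and $\beta^iB_{n_Y}$ if it ends with $i$.

The following lemma is essentially a combination of Theorem 2.1 and Lemma 2.7 of [1]. We prove it directly, using the device of replacing rewards by index levels (cf. [14]).

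*Lemma 5.1:* Some optimal list consists of breakpoints, each with a level at least $(1-\beta)C$ below that of the preceding entry.

*Proof:* Replace the rewards by the levels. This raises $A$ and $B$ to their majorants and leaves them unchanged at breakpoints. In (5.1), each $A_{i_k}$ and $B_{j_k}$ with $k\ge1$ has a nonnegative coefficient. So it suffices to prove the lemma for the modified machines.

An optimal list has no empty run after the first, since removing one saves two charges. There are thus finitely many optimal lists, and we take one with the largest sum of entries.

Suppose that an entry $i$ is not a breakpoint. Replacing it by $i-1$ or by $i+1$ gives an allowed list. Expression (5.1) is affine in $(\beta^i,A_i)$, and the three points in question are collinear. Both new lists are therefore optimal, which contradicts our choice. The same holds for entries $j$.

Now suppose that $i$ follows $j$ and that $\nu_X(i)>\nu_Y(j)-(1-\beta)C$. Let the ensuing run of $Y$ have length $\ell\le\infty$. Let $U$ be its value, including the charges at its ends. Then

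$$U\le\nu_Y(j)\frac{1-\beta^\ell}{1-\beta}-C<\nu_X(i)\frac{1-\beta^\ell}{1-\beta}.$$

Performing the next operation of $X$ before this run gains at least a positive multiple of $(1-\beta^\ell)\nu_X(i)-(1-\beta)U>0$. This contradicts optimality. The case in which $j$ follows $i$ is symmetric. □

Call a breakpoint $i$ *admissible* for a breakpoint $j$ if $\nu_X(i)\le\nu_Y(j)-(1-\beta)C$, and symmetrically with the machines exchanged. This margin is exactly what the next inequality needs.

*Lemma 5.2:* Let $j<j'$ and $i<i'$ be breakpoints, with $i$ admissible for $j'$. Then

$$c_X(j,i)-c_X(j,i')\ge c_X(j',i)-c_X(j',i').$$

*Proof:* Let $\rho_X$ be the slope of the chord from $i$ to $i'$, and let $\rho_Y$ be that of the chord from $j$ to $j'$. The left side minus the right side equals

$$(\beta^i-\beta^{i'})(\beta^j-\beta^{j'})\Big(\frac{\rho_Y-\rho_X}{1-\beta}-C\Big).$$

By concavity, $\rho_Y\ge\nu_Y(j')$ and $\rho_X\le\nu_X(i)$. The last factor is therefore nonnegative. □

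### B. Computational Considerations

*Theorem 5.1:* For two machines with nonnegative reward sequences of total length $n$, an optimal policy can be found in $O(n\log n)$ arithmetic operations and comparisons.

*Proof:* The majorants can be computed in linear time. In any list whose successive entries are admissible, levels decrease, so the positions of each machine increase automatically. It is therefore enough to remember one position at a time. On the breakpoints, define

$$F_Y(j)=\max\Big\{\beta^jA_{n_X},\ \max_{i\text{ admissible for }j}\big[c_X(j,i)+F_X(i)\big]\Big\},\tag{5.2}$$

and define $F_X$ symmetrically. By Lemma 5.1, the optimal value is $F_Y(0)$ with incumbent $X$ and $F_X(0)$ with incumbent $Y$. With no incumbent it is the larger of the two, minus $C$.

Process the breakpoints of both machines in order of increasing level. In (5.2), the candidates $i$ become admissible in decreasing order of $i$, after $F_X(i)$ is known, and they remain admissible. By Lemma 5.2, once a newer candidate is at least as good as an older one, it stays so for every $j$ processed later.

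We can now use the queue technique of [15]. Keep the unprocessed $j$ divided into intervals, each labeled with its best candidate so far. A new candidate is best on a final segment of them. Find this segment by discarding whole intervals from the end and making one binary search.

Each candidate creates at most one interval, so the total work is $O(n\log n)$. A second queue handles $F_X$. The stored maximizers give an optimal list. □

## VI. Conclusions

Asawa and Teneketzis solved the problem when each machine has one rewarding branch. With two such branches and at most three operations per machine, deciding the first move is $\mathrm P^{\mathrm{NP}}$-complete at every fixed rational discount factor. Unless NP = coNP, every sound and efficiently verifiable extension of their look-ahead conditions must leave some states undecided. For two machines with finite nonnegative sequences, on the other hand, their structural results lead to a complete solution in nearly linear time.

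Theorem 3.1 concerns exact optimality, and the differences in value that it uses are exponentially small. Theorem 4.2 has inverse-polynomial differences, but its discount factor tends to one. We have not determined the complexity of length-two machines when the discount factor is fixed and returns are profitable.
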